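\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Compositions of strict pseudocontractions and demicontractions:\\
a short proof of Cegielski's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Cegielski's theorem on the
composition of two strict pseudocontractions, or two demicontractions, in a
Hilbert space. The composition is controlled by one quadratic form in the two
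displacements. Completing a square in this form gives the constant of the
composition, its fixed point set and the demi closedness principle, with no
case distinctions. Conversely, any two linearly independent vectors are the
displacements of two relaxed projections for which the basic estimate is an
equality. Hence the optimality of the constant and the planar counterexamples
can be read off from the same form. The results on extrapolation and weak
convergence follow in a few lines.
\end{abstract}

\section{Introduction}

Many fixed point algorithms apply two operators $T$ and $U$ in turn, so their
convergence depends on what $UT$ inherits from its factors. Suppose that $T$
and $U$ are relaxations of firmly nonexpansive operators, with parameters
$\lambda$ and $\mu$. For $\lambda,\mu\in(0,2)$, Ogura and Yamada \cite{OY02}
showed that $UT$ is of the same type, with parameter
\begin{equation}
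\nu^{\ast}:=\frac{4(\lambda+\mu-\lambda\mu)}{4-\lambda\mu};  \label{e-nu}
\end{equation}
see also \cite{CY15}, and \cite{YO04} for relaxed cutters. If all positive
parameters are admitted, one obtains the strict pseudocontractions of
\cite{BP67} and the demicontractions of \cite{HK77}. Bartz, Dao and Phan
\cite[Prop.~2.5]{BDP22} and Giselsson and Moursi \cite[Th.~4.2]{GM19} extended
the result of Ogura and Yamada to the range $\lambda\mu<4$. The latter paper
also gives examples that mark the limits of this extension.

The main result of Cegielski \cite[Th.~3.6]{Ceg23}, with its counterpart for
demicontractions \cite[Th.~3.8]{Ceg23}, answers three questions:

\begin{enumerate}
\item For which $\lambda,\mu$ does $UT$ stay in the class, and what is the
best constant?

\item For which $\lambda,\mu$ are all fixed points of $UT$ common fixed points
of $T$ and $U$, provided that a common fixed point exists?

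\item When does the demi closedness principle pass from $T$ and $U$ to $UT$?
\end{enumerate}

The existing proofs spend their effort in two places. The first is sharpness.
In \cite{Ceg23} the composition is computed in coordinates for a sequence of
pairs of lines. One then passes to a limit, minimizes over the starting point
and differentiates the minimum with respect to the proposed constant. A
further computation treats $\lambda\mu>4$. For $\lambda,\mu<2$, optimality had
been proved by Huang, Ryu and Yin \cite[Cor.~1]{HRY19}, who determine the
boundary of the product of two discs in $\mathbb{C}$ and its curvature. The
second place is questions 2 and 3. There \cite{Ceg23} uses bounds on
$\nu^{\ast}$, a factorization involving square roots and a sign that depends
on the parameters, and earlier theorems for the case $\lambda,\mu<2$.
Cegielski, Reich and Zalas \cite[Lem.~3.1 and Th.~3.2]{CRZ25} later reproved
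the answer to question 3 for $\lambda\mu<4$, in a quantitative form, with the
same factorization and its two sign cases.

In this paper two small lemmas replace all of these steps. For sharpness we
choose the displacements $T(x)-x$ and $UT(x)-T(x)$ \emph{first}, and then
obtain $x$ from two linear equations, whose solution is never computed
(Lemma \ref{l-real}). Choosing the data first and the operators afterwards is
the viewpoint of operator interpolation \cite{RTBG18}, but no interpolation
theorem is needed here. For the positive statements we complete a square
(Lemma \ref{l-square}). This is the identity in the proof of
\cite[Prop.~2.5]{BDP22}, written in other variables, so our derivation of the
bound $\nu^{\ast}$ itself is essentially theirs. The gain comes from keeping
the square which is discarded there, since it settles questions 2 and 3 at
once. The starting inequality \eqref{e-basic} is taken from \cite{Ceg23}. The
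two scalar examples below are adapted from that paper, whose planar examples
also consist of relaxed projections.

Subsection \ref{ss-comp} proves every part of
\cite[Thms 3.6 and 3.8]{Ceg23}, and shows that the assumption
$\lambda\mu\neq4$ in \cite[Th.~3.8(vi)]{Ceg23} can be dropped. Subsection
\ref{ss-ext} and Section \ref{s-conv} deduce the extrapolation and convergence
theorems of \cite{Ceg23}. No proof below relies on a cited result.

\section{Preliminaries}

Let $\HH\neq\{0\}$ be a real Hilbert space. For $T:\HH\to\HH$ and $\lambda>0$
we write $\Fix T:=\{z:T(z)=z\}$, and we call $T_{\lambda}:=\Id+\lambda(T-\Id)$
the $\lambda$-\textit{relaxation} of $T$. It has the same fixed points as $T$.

\begin{definition}
Let $\lambda>0$ and $\alpha<1$. An operator $T:\HH\to\HH$ is called:

\begin{enumerate}
\item[(a)] \textit{firmly nonexpansive} (FNE), if for all $x,y\in\HH$
\[
\langle T(x)-T(y),x-y\rangle\geq\|T(x)-T(y)\|^{2};
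\]

\item[(b)] an $\alpha$-\textit{strict pseudocontraction} ($\alpha$-SPC), if
for all $x,y\in\HH$
\[
\|T(x)-T(y)\|^{2}\leq\|x-y\|^{2}+\alpha\|(T(x)-x)-(T(y)-y)\|^{2};
\]

\item[(c)] a \textit{cutter}, respectively an
$\alpha$-\textit{demicontraction}, if $\Fix T\neq\emptyset$ and the inequality
in (a), respectively (b), holds for all $x\in\HH$ and $y\in\Fix T$;

\item[(d)] $\lambda$-\textit{relaxed firmly nonexpansive} ($\lambda$-RFNE),
respectively a $\lambda$-\textit{relaxed cutter}, if it is the
$\lambda$-relaxation of an FNE operator, respectively of a cutter.
\end{enumerate}
When we omit the parameter, we mean that the property holds for some value of
it.
\end{definition}

We use these notions only through the following standard characterization.

\begin{proposition}\label{p-char}
Let $T:\HH\to\HH$, $\lambda>0$ and $\alpha=1-2/\lambda$. Consider the
inequality
\begin{equation}
\langle y-x,a\rangle\geq\frac{1}{\lambda}\|a\|^{2},
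\qquad\text{where }a:=(T(x)-x)-(T(y)-y).  \label{e-char}
\end{equation}

\begin{enumerate}
\item[$\mathrm{(i)}$] $T$ is $\lambda$-RFNE $\Leftrightarrow$ $T$ is an
$\alpha$-SPC $\Leftrightarrow$ \eqref{e-char} holds for all $x,y\in\HH$.

\item[$\mathrm{(ii)}$] Let $\Fix T\neq\emptyset$. Then $T$ is a
$\lambda$-relaxed cutter $\Leftrightarrow$ $T$ is an $\alpha$-demicontraction
$\Leftrightarrow$ \eqref{e-char} holds for all $x\in\HH$ and $y\in\Fix T$.
\end{enumerate}
\end{proposition}

\begin{proof}
The only operator $S$ with $S_{\lambda}=T$ is $S=T_{1/\lambda}$. Substitute
$S(x)-S(y)=x-y+a/\lambda$ into (a), written for $S$, and $T(x)-T(y)=x-y+a$
into (b). After expansion, each of the two inequalities becomes
\eqref{e-char}.
\end{proof}

\begin{example}\label{ex-proj}
Let $P$ be the orthogonal projection onto a closed linear subspace (possibly
$P=\Id$), and let $0<t\leq\lambda$. For $T=\Id-tP$ we have $a=tP(y-x)$, so
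$\langle y-x,a\rangle=\|a\|^{2}/t\geq\|a\|^{2}/\lambda$. Thus $T$ is
$\lambda$-RFNE.
\end{example}

\begin{definition}
An operator $T$ satisfies the \textit{demi closedness principle} if
$x^{k}\rightharpoonup y$ and $\|T(x^{k})-x^{k}\|\to0$ together imply
$y\in\Fix T$.
\end{definition}

\section{Properties of the composition}

\subsection{Composition of two strict pseudocontractions or
demicontractions}\label{ss-comp}

Fix $\lambda,\mu>0$. For $a,b\in\HH$ put
\[
Q(a,b):=\frac{1}{\lambda}\|a\|^{2}+\frac{1}{\mu}\|b\|^{2}+\langle a,b\rangle,
\qquad\text{and let}\qquad
\kappa:=\frac{1}{\lambda}+\frac{1}{\mu}-1.
\]
The condition $\lambda\mu<\lambda+\mu$ means that $\kappa>0$. It holds
whenever $\lambda\mu<4$, because $\kappa\geq2/\sqrt{\lambda\mu}-1$. We begin
with the two lemmas on $Q$.

\begin{lemma}\label{l-square}
Let $\kappa>0$, $\theta:=\frac{2-\mu}{2\kappa\mu}$ and
$m:=\frac{4-\lambda\mu}{4(\lambda+\mu-\lambda\mu)}$. For all $a,b\in\HH$ and
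$c:=a+b$,
\[
Q(a,b)=\kappa\|a-\theta c\|^{2}+m\|c\|^{2}.
\]
\end{lemma}

\begin{proof}
Substituting $b=c-a$ gives
\[
Q(a,b)=\kappa\|a\|^{2}-\Big(\frac{2}{\mu}-1\Big)\langle a,c\rangle
+\frac{1}{\mu}\|c\|^{2}
=\kappa\|a-\theta c\|^{2}+\Big(\frac{1}{\mu}-\kappa\theta^{2}\Big)\|c\|^{2},
\]
and $4\kappa\big(\frac{1}{\mu}-\kappa\theta^{2}\big)
=\frac{4\kappa}{\mu}-\big(\frac{2}{\mu}-1\big)^{2}
=\frac{4}{\lambda\mu}-1=4\kappa m$.
\end{proof}

\begin{lemma}\label{l-real}
Let $\dim\HH\geq2$ and $r\in\mathbb{R}$. If $Q(a,b)<r\|a+b\|^{2}$ for some
$a,b\in\HH$, then there are a linear $\lambda$-RFNE operator $T$, a linear
$\mu$-RFNE operator $U$ and a point $x$ such that
\[
\langle-x,UT(x)-x\rangle<r\|UT(x)-x\|^{2}.
\]
\end{lemma}

\begin{proof}
The strict inequality survives small changes of $a$ and $b$. Since
$\dim\HH\geq2$, we may therefore assume that they are linearly independent.
Then the two linear equations
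\begin{equation}
\langle x,a\rangle=-\frac{1}{\lambda}\|a\|^{2},\qquad
\langle x+a,b\rangle=-\frac{1}{\mu}\|b\|^{2}  \label{e-system}
\end{equation}
have a common solution $x$. By Example \ref{ex-proj}, the operators
\[
T(w):=w-\lambda\frac{\langle w,a\rangle}{\|a\|^{2}}a,\qquad
U(w):=w-\mu\frac{\langle w,b\rangle}{\|b\|^{2}}b
\]
are $\lambda$-RFNE and $\mu$-RFNE, respectively. Equations \eqref{e-system}
say that $T(x)=x+a$ and $U(x+a)=x+a+b$, so $UT(x)-x=a+b$. Their sum gives
$\langle-x,a+b\rangle=Q(a,b)<r\|a+b\|^{2}$.
\end{proof}

We can now prove the main theorem. Given operators $T,U$ and points $x,y$,
write
\begin{align*}
a&:=(T(x)-x)-(T(y)-y),\\
b&:=(UT(x)-T(x))-(UT(y)-T(y)),\\
c&:=a+b=(UT(x)-x)-(UT(y)-y).
\end{align*}

\begin{theorem}[{\cite[Th.~3.6]{Ceg23}}]\label{t-RFNE}
Let $\lambda,\mu>0$, let $T$ be $\lambda$-RFNE and let $U$ be $\mu$-RFNE.

\begin{enumerate}
\item[$\mathrm{(i)}$] For all $x,y\in\HH$ and all real $\nu\neq0$,
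\[
\langle y-x,c\rangle-\tfrac{1}{\nu}\|c\|^{2}\geq
\big(\tfrac{1}{\lambda}-\tfrac{1}{\nu}\big)\|a\|^{2}
+\big(\tfrac{1}{\mu}-\tfrac{1}{\nu}\big)\|b\|^{2}
+\big(1-\tfrac{2}{\nu}\big)\langle a,b\rangle.
\]

\item[$\mathrm{(ii)}$] Let $\lambda\mu<4$ and let $\nu^{\ast}$ be as in
\eqref{e-nu}. Then $UT$ is $\nu^{\ast}$-RFNE and satisfies the demi closedness
principle. If $\dim\HH\geq2$ and $0<\rho<\nu^{\ast}$, one can choose $T,U$ so
that $UT$ is not $\rho$-RFNE.

\item[$\mathrm{(iii)}$] Let $\lambda\mu<\lambda+\mu$. If $T$ and $U$ have a
common fixed point, then $\Fix UT=\Fix T\cap\Fix U$.

\item[$\mathrm{(iv)}$] If $\lambda\mu>4$ and $\dim\HH\geq2$, or if
$\lambda\mu>\lambda+\mu$, one can choose $T,U$ so that $UT$ is not RFNE.

\item[$\mathrm{(v)}$] If $\lambda\mu\geq\lambda+\mu$, one can choose $T,U$ so
that $\Fix UT\neq\Fix T\cap\Fix U\neq\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
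Let $e\in\HH$ be a unit vector.

(i) Apply \eqref{e-char} to $T$ at the points $x,y$ and to $U$ at the points
$T(x),T(y)$. As $T(y)-T(x)=y-x-a$, we obtain
$\langle y-x,a\rangle\geq\|a\|^{2}/\lambda$ and
$\langle y-x-a,b\rangle\geq\|b\|^{2}/\mu$. Their sum is
\begin{equation}
\langle y-x,c\rangle\geq Q(a,b).  \label{e-basic}
\end{equation}
Subtracting $\|a+b\|^{2}/\nu$ from both sides proves (i). If $\kappa>0$, Lemma
\ref{l-square} turns \eqref{e-basic} into
\begin{equation}
\langle y-x,c\rangle\geq\kappa\|a-\theta c\|^{2}+m\|c\|^{2}.  \label{e-key}
\end{equation}

(ii) Here $\kappa>0$ and $m=1/\nu^{\ast}>0$. By \eqref{e-key},
$\langle y-x,c\rangle\geq\|c\|^{2}/\nu^{\ast}$, so $UT$ is $\nu^{\ast}$-RFNE.
Let $x^{k}\rightharpoonup y$ and $UT(x^{k})-x^{k}\to0$, and put $x=x^{k}$ in
this inequality. Then $y-x$ tends weakly to $0$ and $c$ tends in norm to
$y-UT(y)$. In the limit $0\geq\|y-UT(y)\|^{2}/\nu^{\ast}$, that is,
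$y\in\Fix UT$.

If $0<\rho<\nu^{\ast}$, then $Q(\theta e,(1-\theta)e)=m<1/\rho$ by Lemma
\ref{l-square}. Lemma \ref{l-real} with $r=1/\rho$ gives $T,U$ such that $UT$
violates \eqref{e-char} with the parameter $\rho$ at $y=0$.

(iii) Let $x\in\Fix UT$ and $y\in\Fix T\cap\Fix U$. Then $c=0$ and $a=T(x)-x$,
so \eqref{e-key} reads $0\geq\kappa\|T(x)-x\|^{2}$. Hence $T(x)=x$ and
$U(x)=UT(x)=x$. The reverse inclusion is trivial.

(iv) If $\lambda\mu>4$ and $\dim\HH\geq2$, then
$Q(\lambda e,-2e)=4/\mu-\lambda<0$, and we take $T,U$ from Lemma \ref{l-real}
with $r=0$. If $\lambda\mu>\lambda+\mu$, we take $T=(1-\lambda)\Id$ and
$U=(1-\mu)\Id$, so that $UT-\Id=(\lambda\mu-\lambda-\mu)\Id$. In both cases
$\langle-x,UT(x)-x\rangle<0$ for some $x$. Thus $UT$ violates \eqref{e-char}
at $y=0$ for every positive parameter.

(v) The assumption reads $\mu(\lambda-1)\geq\lambda$, so
$t:=\lambda/(\lambda-1)$ lies in $(0,\mu]$. By Example \ref{ex-proj} we may
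take $T=(1-\lambda)\Id$ and $U=(1-t)\Id$. Then $UT=\Id$, while
$\Fix T=\Fix U=\{0\}$.
\end{proof}

The same argument serves for relaxed cutters. Note that $a=T(x)-x$,
$b=UT(x)-T(x)$ and $c=UT(x)-x$ when $y$ is a common fixed point.

\begin{theorem}[{cf.\ \cite[Th.~3.8]{Ceg23}}]\label{t-cut}
Let $\lambda,\mu>0$. Let $T$ be a $\lambda$-relaxed cutter and $U$ a
$\mu$-relaxed cutter, with $F:=\Fix T\cap\Fix U\neq\emptyset$.

\begin{enumerate}
\item[$\mathrm{(i)}$] The inequality of Theorem \ref{t-RFNE}$\mathrm{(i)}$
holds for all $x\in\HH$, $y\in F$ and $\nu\neq0$.

\item[$\mathrm{(ii)}$] Let $\lambda\mu<4$. Then $UT$ is a $\nu^{\ast}$-relaxed
cutter. If $\dim\HH\geq2$ and $0<\rho<\nu^{\ast}$, one can choose $T,U$ so
that $UT$ is not a $\rho$-relaxed cutter.

\item[$\mathrm{(iii)}$] $\Fix UT=F$ whenever $\lambda\mu<\lambda+\mu$.

\item[$\mathrm{(iv)}$] If $\lambda\mu>4$ and $\dim\HH\geq2$, or if
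$\lambda\mu>\lambda+\mu$, one can choose $T,U$ so that $UT$ is not a relaxed
cutter.

\item[$\mathrm{(v)}$] If $\lambda\mu\geq\lambda+\mu$, one can choose $T,U$ so
that $\Fix UT\neq F$.

\item[$\mathrm{(vi)}$] Let $\lambda\mu<\lambda+\mu$. If $T$ and $U$ satisfy
the demi closedness principle, then so does $\Id+s(UT-\Id)$ for every real
$s\neq0$, and in particular $UT$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in F$ we have $y\in\Fix T$ and $T(y)\in\Fix U$. Hence both applications
of \eqref{e-char} in the preceding proof remain valid, and \eqref{e-basic}
holds for all $x\in\HH$ and $y\in F$. So does \eqref{e-key} if $\kappa>0$.
Parts (i) and (iii) follow as before. If $\lambda\mu<4$, then $\Fix UT=F$ by
(iii), and \eqref{e-key} shows that $UT$ is a $\nu^{\ast}$-relaxed cutter.

All counterexamples in the preceding proof are linear, so they are relaxed
cutters with the common fixed point $0$. Moreover, each violation of
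\eqref{e-char} occurred at $y=0\in\Fix UT$. This proves (iv), (v) and the rest
of (ii).

(vi) Neither the fixed point set nor the condition $s(UT(x^{k})-x^{k})\to0$
depends on $s\neq0$, so let $s=1$. Suppose that $x^{k}\rightharpoonup z$ and
$c^{k}:=UT(x^{k})-x^{k}\to0$. Put $a^{k}:=T(x^{k})-x^{k}$ and fix $y\in F$.
The sequence $\{x^{k}\}$ is bounded, so \eqref{e-key} yields
\[
\kappa\|a^{k}-\theta c^{k}\|^{2}\leq
\langle y-x^{k},c^{k}\rangle-m\|c^{k}\|^{2}\to0.
\]
Thus $a^{k}\to0$, which gives $z\in\Fix T$. It also gives
$T(x^{k})\rightharpoonup z$ and $UT(x^{k})-T(x^{k})=c^{k}-a^{k}\to0$, whence
$z\in\Fix U$. Therefore $z\in\Fix UT$.
\end{proof}

\begin{remark}
Proposition \ref{p-char} translates both theorems into the language of strict
pseudocontractions and demicontractions. With $\alpha=1-2/\lambda$ and
$\beta=1-2/\mu$ we have
\[
\kappa=-\frac{\alpha+\beta}{2},\qquad
\frac{4}{\lambda\mu}-1=\alpha\beta-\alpha-\beta.
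\]
So $\lambda\mu<\lambda+\mu$ becomes $\alpha+\beta<0$, and $\lambda\mu<4$
becomes $\alpha+\beta<\alpha\beta$. In the latter case the constant of the
composition is $1-2/\nu^{\ast}=\alpha\beta/(\alpha+\beta)$.
\end{remark}

\subsection{Extrapolation of the composition}\label{ss-ext}

From now on let $\lambda\mu<4$, and assume one of the following:

\begin{enumerate}
\item[(A)] $T$ is $\lambda$-RFNE, $U$ is $\mu$-RFNE and
$\Fix UT\neq\emptyset$;

\item[(B)] $T$ is a $\lambda$-relaxed cutter, $U$ is a $\mu$-relaxed cutter
and $\Fix T\cap\Fix U\neq\emptyset$.
\end{enumerate}

In both cases \eqref{e-basic} and \eqref{e-key} hold for all $x\in\HH$ and
$y\in\Fix UT$, and then $c=UT(x)-x$. For $x\notin\Fix UT$, Lemma
\ref{l-square} shows that
\[
\tau^{\ast}(x):=\frac{\|c\|^{2}}{Q(a,b)}
\]
is well defined and lies in $(0,\nu^{\ast}]$. It does not depend on the choice
of $y\in\Fix UT$. Indeed, \eqref{e-key} applied to two fixed points of $UT$
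shows that $T-\Id$ is constant on $\Fix UT$, so $a$ and $b=c-a$ do not depend
on $y$.

\begin{corollary}[{\cite[Th.~3.13 and Cor.~3.15]{Ceg23}}]\label{c-ext}
Let $\tau:\HH\to(0,+\infty)$ satisfy
$\tau^{\ast}(x)\leq\tau(x)\leq\nu^{\ast}$ for $x\notin\Fix UT$, and define
\[
V(x):=x+\frac{1}{\tau(x)}(UT(x)-x).
\]
Then $V$ is a cutter and $\Fix V=\Fix UT$. It satisfies the demi closedness
principle in case $\mathrm{(A)}$, and also in case $\mathrm{(B)}$ if $T$ and
$U$ do.
\end{corollary}

\begin{proof}
The equality of the fixed point sets is evident. For $x\notin\Fix UT$ and
$y\in\Fix UT$, inequality \eqref{e-basic} gives
$\langle y-x,c\rangle\geq\|c\|^{2}/\tau^{\ast}(x)\geq\|c\|^{2}/\tau(x)$.
Dividing by $\tau(x)$, we get $\langle y-x,V(x)-x\rangle\geq\|V(x)-x\|^{2}$,
so $V$ is a cutter. Since $\|UT(x)-x\|\leq\nu^{\ast}\|V(x)-x\|$ for all $x$,
the last claim follows from Theorems \ref{t-RFNE}(ii) and \ref{t-cut}(vi).
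\end{proof}

\section{Convergence of algorithms employing the composition}\label{s-conv}

Weak convergence now follows by the classical argument of Opial \cite{Opi67},
which we include for completeness.

\begin{theorem}[{\cite[Thms 4.1 and 4.5]{Ceg23}}]
Let $V$ be as in Corollary \ref{c-ext}. In case $\mathrm{(B)}$ assume also the
demi closedness principle for $T$ and $U$. Let $\varepsilon\in(0,1)$,
$t_{k}\in[\varepsilon,2-\varepsilon]$, $x^{0}\in\HH$ and
$x^{k+1}=V_{t_{k}}(x^{k})$. Then $\{x^{k}\}$ converges weakly to a fixed point
of $UT$. In case $\mathrm{(B)}$ the limit is a common fixed point of $T$ and
$U$.
\end{theorem}

\begin{proof}
Let $z\in\Fix V$. Since $V$ is a cutter, expanding the square gives
\[
\|x^{k+1}-z\|^{2}\leq\|x^{k}-z\|^{2}-t_{k}(2-t_{k})\|V(x^{k})-x^{k}\|^{2}.
\]
Hence $\|x^{k}-z\|$ converges and $V(x^{k})-x^{k}\to0$. So $\{x^{k}\}$ is
bounded, and by Corollary \ref{c-ext} its weak cluster points lie in
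$\Fix V=\Fix UT$. If $z,z'$ are two of them, then
$\|x^{k}-z\|^{2}-\|x^{k}-z'\|^{2}$ converges, and therefore so does
$\langle x^{k},z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and
$\langle z',z-z'\rangle$, which forces $z=z'$. The final claim is Theorem
\ref{t-cut}(iii).
\end{proof}

\end{document}
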